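# The Optimal Word Length of Quantized Multiband Filtering over Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to constant factors, how far error feedback can reduce the communication cost of an ideal graph filter with $K$ separated cut-off frequencies. We consider all linear realizations with additive quantization noise, allowing arbitrary memory, prediction and feedback. On Ramanujan graphs of large girth, the least mean square error attainable with $T$ rounds and $B$ bits per link has order $\min\{1,\,K/T+K\log(2K)/B\}$. At the optimal number of rounds, $\Theta(\log 2K)$ bits per message are therefore necessary and sufficient, whatever the target accuracy. The lower bound rests on a conservation law for the signal energy waiting on a link and on a matrix entropy argument. The matching realization is explicit, and its noise guarantee holds on every undirected graph. For a low-pass response it attains error $O(1/T)$ with a constant word length. In contrast, the quantitative error feedback filters of Zheng et al. with $b$-bit messages have an error floor of order at least $1/b$ at every FIR order.

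## I. Introduction

A distributed graph filter computes $h(\mathbf S)\mathbf x$ by repeated exchanges between neighboring nodes. Sharper responses need more exchanges, and each quantized exchange injects noise that later ones carry across the graph. It is natural to expect that messages must grow longer as the filter grows more accurate.

Zheng, Liu, Lou, Vlaski and Al-Naffouri [1] treat this noise as round-off noise in a state-space filter. Their quantitative error feedback (QEF) subtracts an optimally weighted copy of each node's last quantization error. They also regularize the filter design, trading approximation tolerance against noise gain. Both optimizations take place within a fixed direct-form or parallel recursion.

In this paper, the recursion is optimized as well. For a response with $K$ cut-offs, the best error with $T$ rounds and $B$ bits per link is shown to be

$$\mathrm{MSD}^\star\asymp\min\Big\{1,\ \frac KT+\frac{K\log (2K)}{B}\Big\}.\tag{1}$$

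Thus a small error $\delta$ costs $\Theta(K/\delta)$ rounds and $\Theta(K\log(2K)/\delta)$ bits. The word length is set by the number of bands alone.

### A. Related Works

*1) Quantized Graph Filtering:* Nobre and Frossard [2] optimize the bit allocation of a polynomial filter. Ben Saad, Beferull-Lozano and Isufi [3] remove the steady-state noise of IIR filters with a shrinking step size, at the price of growing messages. The guarantees in [1]–[3] concern particular recursions. To our knowledge, no bound over all realizations was available.

*2) Round-Off Noise in Digital Filters:* Mullis and Roberts [4] showed that the least round-off noise over all state-space realizations is invariant under frequency transformations, so narrow bands are not inherently noisy. Formula (1) is a graph counterpart of this principle. Diagonal error feedback of higher order goes back at least to [5].

*3) Compression and Computation over Networks:* Feeding back the full error in consensus [6] and transmitting differences [7] are established devices, and our construction uses both. The recent accelerated gossip method of [8] spends a number of compression rounds per Chebyshev step that is logarithmic in the inverse spectral gap. Yang, Grover and Kar [9] prove that distortion accumulates when one sum is computed over a tree, and we borrow their nested estimates. Here every node needs a different sum, and a link may postpone any part of its data. Our telescoping of entropies is modeled on the entropy method for harmonic functions [10].

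### B. Paper Contributions

1. We prove the lower bound in (1) for every linear realization. The main step is the factor $\log 2K$, which cannot be avoided by using more rounds.
2. We construct an error feedback realization that attains the bounds on rounds and bits simultaneously.
3. We prove an error floor for the recursions of [1], valid for all filter coefficients and all diagonal feedback weights.

### C. Organization and Notation

Section II states the model. Sections III and IV give the lower bound and the construction. Section V compares them with [1], and Section VI concludes. Proofs are in the Appendix.

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the spectral, Frobenius and trace norms, $\odot$ for the Hadamard product, and $\log$ for $\log_2$. The Chebyshev polynomials of the two kinds are $\mathsf T_j$ and $\mathsf U_j$. The positive constants $c,C$ may change from line to line and depend only on the parameter $\gamma$ below.

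## II. Multiband Graph Filtering and Quantization

### A. Responses and Graphs

Let $\mathbf S$ be a real symmetric shift operator on an undirected graph with $N$ nodes, with $\|\mathbf S\|_2\le1$. The input $\mathbf x$ has zero mean and covariance $\mathbf I$.

**Definition 1** (Multiband response). Fix $\gamma\in(0,1]$. A response with $K$ cut-offs is a piecewise constant function $h:[-1,1]\to\{0,1\}$ with exactly $K$ jumps. The jumps $\lambda_1<\dots<\lambda_K$ lie in $[-1/2,1/2]$ and are at least $\gamma/K$ apart.

The error of an output $\hat{\mathbf y}$ includes both approximation and quantization:

$$\mathrm{MSD}=\tfrac1N\,\mathbb E\|\hat{\mathbf y}-h(\mathbf S)\mathbf x\|^2 .$$

**Definition 2** (Test graph). A test graph is a $6$-regular graph with $\mathbf S=\mathbf A/6$, where $\mathbf A$ is the adjacency matrix, such that all eigenvalues of $\mathbf S$ except a simple eigenvalue $1$ lie in $[-\rho,\rho]$, with $\rho=\sqrt5/3$.

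Test graphs of arbitrarily large girth exist [11]. As the girth grows, the eigenvalue distribution $\mu_{\mathcal G}$ converges weakly to the Kesten–McKay law [12],

$$d\mu=\frac{12}{5\pi}\,\frac{\sin^2\theta}{|1-z^2/5|^2}\,d\theta,\qquad \lambda=\rho\cos\theta,\quad z=\exp(\mathrm i\theta),\quad 0\le\theta\le\pi.\tag{2}$$

Its density in $\lambda$ is bounded, and is positive on $(-\rho,\rho)$.

### B. Quantization Model

**Definition 3** (Linear realization). In each round $t=1,\dots,T$, node $i$ sends each neighbor a real vector $\mathbf u+\mathbf n$ of any dimension.

- The vector $\mathbf u$ is any linear function of $x_i$, the messages that $i$ received earlier, and the earlier noise samples of $i$.
- The noise $\mathbf n$ has zero mean and nonsingular covariance. It is uncorrelated with $\mathbf x$ and with the noise of other nodes and other rounds.
- The output $\hat y_i$ is any linear function of what node $i$ holds after round $T$.

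The word length of round $t$ and the total number of bits are

$$b_t=\max_{\text{links}}\ \frac12\log\frac{\det(\Sigma_{\mathbf u}+\Sigma_{\mathbf n})}{\det\Sigma_{\mathbf n}},\qquad B=\sum_{t=1}^Tb_t .$$

**Remark 1** (Scope of the model). The noise model is that of [1, Assumption 1]. A dithered $b$-bit quantizer without overload has signal-to-noise ratio at most $3\cdot4^b$, hence word length at most $b+1$. Definition 3 covers broadcast and link-specific messages, parallel branches, step-size schedules, differential quantization, and feedback of any order. All coefficients may depend on the link, the round and the whole graph.

## III. Noise Analysis of Arbitrary Linear Realizations

### A. Noise Propagation on the Covering Tree

Fix a realization on a test graph $\mathcal G$ of girth greater than $2T+1$. Run the same node rules on its universal cover, the infinite $6$-regular tree, giving every tree node its own input and noise. The word lengths are unchanged. Let $\mathrm{MSD}_{\rm tree}$ be the resulting error, averaged over one lift of each node of $\mathcal G$. We view random variables as vectors, with covariance as the inner product.

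For a directed tree edge $e=(i\to j)$, we use the following objects.

- $\mathcal H_e$ is the closed span of the inputs and noise samples on the side of $i$.
- $\mathcal M_e(t)$ is the span of the projections onto $\mathcal H_e$ of the messages sent over $e$ in rounds $1,\dots,t$.
- $X_{e,k}$ is $5^{-k/2}$ times the sum of the inputs on the side of $i$ at distance $k$ from $i$. These variables are orthonormal.
- $e'\prec e$ means that $e'$ is one of the five edges entering $i$ from a node other than $j$. For a family $F=(F_e)$, put $(\mathcal AF)_e=\frac15\sum_{e'\prec e}F_{e'}$.

Define the polynomial $V_e(t,z)=\sum_kz^k\,\mathrm{Proj}_{\mathcal M_e(t)}X_{e,k}$ and the kernels

$$P_e(t)(z,w)=\mathbb E[V_e(t,z)V_e(t,w)^*],\qquad R_e(t)=1+zw^*(\mathcal AP(t))_e-P_e(t).\tag{3}$$

The kernel $P_e$ describes what has crossed $e$, and $R_e$ describes what is waiting to cross. Both depend only on the image of $e$ in $\mathcal G$. Let $\langle\cdot\rangle$ denote the average over directed edges of $\mathcal G$. Since $\langle\mathcal AF\rangle=\langle F\rangle$, we obtain the conservation law

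$$\langle R(t)\rangle(z,z)=1\qquad\text{for }|z|=1.\tag{4}$$

**Proposition 1.** *Evaluate the kernels on any finite set of points to obtain matrices. Then $P_e(0)=0$, $P_e(t)\succeq P_e(t-1)$ and $R_e(t)\succeq0$. Moreover,*

$$P_e(t)(z,z)-P_e(t-1)(z,z)\le(1-4^{-b_t})\,R_e(t-1)(z,z),\tag{5}$$

*and for $s<t$ and $\epsilon>0$,*

$$\frac{\det\big(\epsilon\mathbf I+R_e(t)+P_e(t)-P_e(s)\big)}{\det\big(\epsilon\mathbf I+R_e(t)\big)}\le4^{\,b_{s+1}+\dots+b_t}.\tag{6}$$

*Proof:* See Appendix A.

To express the output error, put $h^\circ(\exp(\mathrm i\theta))=h(\rho\cos\theta)$ and $\omega(z)=\sqrt{6/5}\,(1-z^2)/(1-z^2/5)$. Let $\Pi_-$ be the projection onto negative Fourier modes in $L^2(d\theta/2\pi)$.

**Proposition 2.** *There is a finite vector $\Psi(z)$ of polynomials such that*

$$\|\Psi(z)\|^2=1-(1-|z|^2)\langle P(T)\rangle(z,z),\qquad \mathrm{MSD}_{\rm tree}\ge\|\Pi_-(h^\circ\omega\Psi)\|_{L^2}^2.\tag{7}$$

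*Proof:* See Appendix B.

### B. Lower Bound on Rounds and Bits

Let $\tau(\theta)=\langle P(T)\rangle(z,z)$ at $z=\exp(\mathrm i\theta)$. It measures how many hops the graph frequency $\rho\cos\theta$ has traveled. By (4) and (5),

$$\tau(\theta)\le\min\{T,\ B\ln4\}.\tag{8}$$

Moving many frequencies at once is more expensive.

**Lemma 1** (Cost of moving $K$ frequencies). *If $\theta_1,\dots,\theta_K$ are at least $\gamma/K$ apart on the circle, then*

$$\frac1K\sum_{k=1}^K\tau(\theta_k)\le C\Big(\frac{B}{\log2K}+\sqrt K\Big).\tag{9}$$

*Proof:* See Appendix C.

The reason is as follows. While the frequencies advance $m\approx\sqrt K$ hops, the data crossing a typical link span about $m$ dimensions. By (4), only one unit of energy can be left behind. Each dimension must therefore be resolved to variance about $1/m$, which takes order $\log m$ bits. The entropy argument rules out schedules that evade this by gathering the data on a few links.

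**Theorem 1** (Lower bound for all linear realizations). *For every response with $K$ cut-offs and every $T$, there is $g_0$ such that, on every test graph of girth at least $g_0$, every linear realization with $T$ rounds and $B$ bits satisfies*

$$\mathrm{MSD}\ge c\,\min\Big\{1,\ \frac KT+\frac{K\log2K}{B}\Big\}.$$

*Proof:* See Appendix D.

## IV. Error Feedback Attaining the Lower Bound

### A. Filter Design

Let $d(\lambda)$ be the distance from $\lambda$ to the nearest cut-off.

**Lemma 2** (Sign polynomial). *There is a real polynomial $p$ of degree at most $CK$ that vanishes at the cut-offs, has the sign of $2h-1$ elsewhere on $[-1,1]$, and satisfies $\frac16\min\{1,Kd(\lambda)\}\le|p(\lambda)|\le\frac12$ there.*

*Proof:* See Appendix E.

Define $\Phi_1=1+\mathrm ip-p^2$ and $\Phi_2=-\mathrm ip$, and let $D=2\deg p$. Since $1-|\Phi_1|^2\ge\frac34p^2$ and $|1-\Phi_1|^2\le\frac54p^2$, while $|\Phi_2|^2\le\frac14$ and $|1-\Phi_2|^2\le\frac54$, both polynomials satisfy

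$$|1-\Phi|^2\le\tfrac53\,(1-|\Phi|^2)\quad\text{on }[-1,1].\tag{10}$$

Thus a mode can decay slowly under $\Phi$ only if it is also nearly constant in time. The approximating response is

$$h_L=\frac12+\frac1\pi\,\Im\sum_{t=1}^L\frac{\Phi_1^t-\Phi_2^t}{t}.\tag{11}$$

### B. Quantized Realization

Two branches run in parallel, one for each $\Phi=\sum_{j=0}^Dc_j\mathsf T_j$. Each starts from $\mathbf w_0=\mathbf x$ and runs blocks $t=0,\dots,L-1$. A block sets $\mathbf u_{0,t}=\mathbf w_t$ and uses rounds $j=0,\dots,D-1$:

$$\begin{aligned}
\mathbf q_{j,t}&=\mathbf q_{j,t-1}+\mathcal Q[\mathbf u_{j,t}-\mathbf q_{j,t-1}-\mathbf n_{j,t-1}],\\
\mathbf u_{1,t}&=\mathbf S\mathbf q_{0,t},\qquad \mathbf u_{j+1,t}=2\mathbf S\mathbf q_{j,t}-\mathbf u_{j-1,t}\quad(j\ge1),\\
\mathbf w_{t+1}&=\textstyle\sum_{j=0}^Dc_j\mathbf u_{j,t}.
\end{aligned}\tag{12}$$

Only the output of the quantizer $\mathcal Q$ is broadcast. Its error $\mathbf n_{j,t}$ is white with variance $\sigma^2=1/(16D^5L)$, split equally between the real and imaginary parts. Quantities with $t<0$ are zero. The output is $\hat{\mathbf y}=\frac12\mathbf x+\frac1\pi\Im\sum_{t=1}^L(\mathbf w^{(1)}_t-\mathbf w^{(2)}_t)/t$.

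The feedback is diagonal, as in [1], but each error returns one full block later, at the same position of the recursion.

**Proposition 3.** *On every undirected graph, realization (12) uses at most $CLK$ rounds and $CLK\log2K$ bits. At every node, $\hat{\mathbf y}-h_L(\mathbf S)\mathbf x$ has variance at most $4/L$. Moreover,*

$$|h(\lambda)-h_L(\lambda)|\le C\min\Big\{1,\ \frac1L+\frac1{LK\,d(\lambda)}\Big\},\qquad\int_{-1}^1|h-h_L|^2d\lambda\le\frac CL.\tag{13}$$

*Proof:* See Appendix F.

**Theorem 2** (Optimal error and word length). *Fix a response with $K$ cut-offs and a number of rounds $T$. On all test graphs of sufficiently large girth, the least error of a linear realization with at most $B$ bits satisfies (1). If instead every round has word length at most $b$, where $b\ge1$, then*

$$\mathrm{MSD}^\star\asymp\min\Big\{1,\ \frac KT\Big(1+\frac{\log2K}{b}\Big)\Big\}.\tag{14}$$

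*Proof:* See Appendix G.

Theorem 2 shows that words shorter than $\log 2K$ cost a proportional number of extra rounds. Longer words, even of infinite precision, gain at most a constant factor.

**Remark 2** (Actual bits). A uniform quantizer with subtractive dither produces exactly the noise assumed in (12) [13]. Encode its integer index $k$ with $O(\log(2+|k|))$ bits. By Jensen's inequality, a scalar message of word length $\beta$ then takes $O(1+\beta)$ bits in expectation. Hence Proposition 3 also bounds the expected number of transmitted bits. We do not claim an overload-free fixed-length code.

## V. Application to Low-Pass Graph Filtering

We now take $K=1$, the benchmark task of [1], and compare analytically with the two deterministic recursions studied there:

$$\mathbf w_t=\mathbf S\,\mathcal Q[\mathbf w_{t-1}]-\mathbf D_{t-1}\mathbf n_{t-1},\quad\mathbf w_0=\mathbf x,\quad\hat{\mathbf y}=\textstyle\sum_{t=0}^T\phi_t\mathbf w_t,\tag{15}$$

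$$\mathbf w^{(k)}_t=\psi_k\mathbf S\,\mathcal Q[\mathbf w^{(k)}_{t-1}]+\varphi_k\mathbf x-\mathbf D^{(k)}\mathbf n^{(k)}_{t-1},\quad\hat{\mathbf y}_t=\textstyle\sum_{k=1}^{M}\mathbf w^{(k)}_t.\tag{16}$$

The feedback matrices are diagonal, $|\psi_k|<1$, and (16) is taken in steady state. The noise is white, with a variance that may depend on $t$ in (15) and on $k$ in (16).

**Proposition 4.** *Let each real message component have word length at most $b$, where $b\ge1$. On test graphs whose girth is large enough in terms of $h$, $b$ and the filter order, every choice of coefficients and feedback matrices gives $\mathrm{MSD}\ge c/b$ for (15), and $\mathrm{MSD}\ge c/(b+\log M)$ for (16).*

*Proof:* See Appendix H.

No regularizer or feedback weight removes this floor. To reach error $\delta$, recursion (15) needs $\Omega(1/\delta)$ bits per message, whatever its order. By (14), word length $1$ and $O(1/\delta)$ rounds suffice.

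## VI. Conclusion

We determined the optimal error of quantized multiband graph filtering among all linear realizations, up to constant factors. With a suitable realization, error feedback makes the word length independent of the accuracy. No linear realization removes its logarithmic dependence on the number of bands. The lower bound assumes additive uncorrelated noise and a girth that is large relative to the number of rounds. Whether nonlinear codes can avoid the factor $\log2K$ remains open.

## Appendix: Mathematical Proofs

### A. Proof of Proposition 1

Let $e=(i\to j)$. The inputs and noise on the side of $j$ are orthogonal to $\mathcal H_e$, and everything else reaches that side through $e$. Induction on $t$ gives:

(∗) Any variable held after round $t$ on the side of $j$ has its projection onto $\mathcal H_e$ in $\mathcal M_e(t)$.

Applying (∗) to the edges $e'\prec e$ shows that $\mathcal M_e(t)$ lies in

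$$\mathcal L_e(t)=\mathrm{span}\{x_i,\ \text{noise of $i$ up to round $t$}\}\oplus\bigoplus_{e'\prec e}\mathcal M_{e'}(t-1).$$

We have $X_{e,0}=x_i$ and $X_{e,k+1}=5^{-1/2}\sum_{e'\prec e}X_{e',k}$. The projections of the $X_{e,k}$ onto $\mathcal L_e(t)$ therefore have generating function

$$U(t,z)=x_i+5^{-1/2}z\sum_{e'\prec e}V_{e'}(t-1,z),\qquad1\le t\le T+1.$$

Drop the index $e$, and regard $U(t)$ and $V(t)$ as vectors of values at the chosen points. The spaces $\mathcal M(t)$ and $\mathcal L(t)$ increase with $t$, so $P(t)$ and $\mathrm{Cov}\,U(t)$ increase. Also

$$R(t)=\mathrm{Cov}\,U(t+1)-P(t)=\mathrm{Cov}\big(U(t+1)-V(t)\big)\succeq0.$$

Put $J(t)=P(t)-P(t-1)$ and $E(t)=\mathrm{Cov}\,U(t)-P(t)\succeq0$. Then $R(t-1)=J(t)+E(t)$.

Let $\mathbf u+\mathbf n$ be the message of round $t$, and let $\mathbf u'$ be the projection of $\mathbf u$ onto $\mathcal H_e\ominus\mathcal M(t-1)$. Then $\Sigma_{\mathbf u'}\preceq\Sigma_{\mathbf u}$ and $\mathcal M(t)=\mathcal M(t-1)\oplus\mathrm{span}(\mathbf u'+\mathbf n)$. The vector $\xi=U(t)-V(t-1)$ has covariance $R(t-1)$ and is orthogonal to $\mathbf n$. With $G=\mathbb E[\xi\mathbf u'^\top]$, it follows that $J(t)=G(\Sigma_{\mathbf u'}+\Sigma_{\mathbf n})^{-1}G^{\mathrm H}$.

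Take any $Y\succ0$ with $Y\succeq E(t)$. Since $Y+J(t)\succeq\mathrm{Cov}\,\xi$, we have $\Sigma_{\mathbf u'}\succeq G^{\mathrm H}(Y+J(t))^{-1}G$. Expanding by each of the two Schur complements gives

$$\det Y\,\det(\Sigma_{\mathbf u'}+\Sigma_{\mathbf n})=\det\begin{bmatrix}Y+J(t)&G\\G^{\mathrm H}&\Sigma_{\mathbf u'}+\Sigma_{\mathbf n}\end{bmatrix}\ge\det(Y+J(t))\det\Sigma_{\mathbf n}.$$

Hence $\det(Y+J(t))\le4^{b_t}\det Y$. For a single point, letting $Y\downarrow E(t)$ gives (5).

For (6), set $Y_r=\epsilon\mathbf I+\mathrm{Cov}\,U(t+1)-P(r)$. For $s<r\le t$ we have $Y_r\succeq E(r)$ and $Y_{r-1}=Y_r+J(r)$. Multiplying the inequalities for these $r$ gives (6). ∎

### B. Proof of Proposition 2

Let $\pi_k$ be the orthonormal polynomials of $\mu$. On the tree, $\pi_k(\mathbf S)$ maps the indicator of a node to the normalized indicator of its sphere of radius $k$. The three-term recursion for spheres gives

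$$\pi_{k+1}(\rho\cos\theta)=\sqrt{5/6}\;\frac{\sin(k+2)\theta-\frac15\sin k\theta}{\sin\theta},\qquad k\ge0.$$

Put $f_k=\int h\pi_{k+1}\,d\mu$. By (2),

$$f_k=\frac2\pi\sqrt{\frac65}\int_0^\pi h^\circ\sin\theta\;\Im\frac{z^{k+2}}{1-z^2/5}\,d\theta=\int_{-\pi}^{\pi}h^\circ\omega\,z^{k+1}\frac{d\theta}{2\pi}.\tag{17}$$

For each of the six edges $e$ entering a node $j$, the component of $[h(\mathbf S)\mathbf x]_j$ in $\mathcal H_e$ is $6^{-1/2}\sum_kf_kX_{e,k}$. These six spaces are orthogonal. By (∗),

$$\mathrm{MSD}_{\rm tree}\ge\mathbf f^\top(\mathbf I-\mathbf P)\mathbf f,$$

where $\mathbf P$ is the finitely supported coefficient matrix of $\langle P(T)\rangle$.

Let $\mathbf N$ be the right shift on sequences and $\mathbf e_0$ the first unit vector. The coefficient matrix of $\langle R(T)\rangle$ is $\mathbf R=\mathbf e_0\mathbf e_0^\top+\mathbf N\mathbf P\mathbf N^\top-\mathbf P$. It is an average of covariance matrices, so $\mathbf R=\sum_l\boldsymbol\psi_l\boldsymbol\psi_l^\top$ for finitely many finitely supported real vectors. Let $\Psi_l(z)=\sum_k\psi_{l,k}z^k$. Then (3) gives the first part of (7).

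Telescoping gives $\mathbf I-\mathbf P=\sum_{s\ge0}\mathbf N^s\mathbf R(\mathbf N^\top)^s$ as quadratic forms on $\ell^2$. Therefore

$$\mathbf f^\top(\mathbf I-\mathbf P)\mathbf f=\sum_l\sum_{s\ge0}\Big|\sum_kf_{k+s}\psi_{l,k}\Big|^2 .$$

By (17), the inner sum is the Fourier coefficient of $h^\circ\omega\Psi_l$ at index $-(s+1)$. ∎

### C. Proof of Lemma 1

We use four standard facts.

- **(F1)** For positive semidefinite matrices $X,Y$ of trace one, the entropy $\mathsf S(X)=-\mathrm{tr}X\ln X$ satisfies
$$0\le\mathsf S(aX+(1-a)Y)-a\mathsf S(X)-(1-a)\mathsf S(Y)\le-a\ln a-(1-a)\ln(1-a)$$
for $0<a<1$. Also $\mathrm{tr}X(\ln X-\ln Y)\ge\frac12\|X-Y\|_1^2$ [14].
- **(F2)** $\|X^{1/2}-Y^{1/2}\|_F^2\le\|X-Y\|_1$ for $X,Y\succeq0$ [15].
- **(F3)** The ordered eigenvalues of Hermitian matrices $X,Y$ differ in $\ell^1$ by at most $\|X-Y\|_1$ [16].
- **(F4)** By the large sieve inequality [17], the matrix $\Gamma_{kk'}=\sum_{l=0}^{K-1}\exp(\mathrm il(\theta_k-\theta_{k'}))$ has $\|\Gamma\|_2\le C_1K$, where $C_1=1+2\pi/\gamma$.

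For bounded $K$ the lemma follows from (8), so assume that $K$ is large in terms of $\gamma$. Evaluate the kernels at the points $\exp(\mathrm i\theta_k)$ and divide them by $K$. Inequality (6) is preserved. Put $Z=\mathrm{diag}(\exp(\mathrm i\theta_k))$. By (4), $\langle R(t)\rangle$ has all diagonal entries equal to $1/K$. The left side of (9) is $\langle\mathrm{tr}P(T)\rangle$.

*Step 1: Windows.* By (5), $\langle\mathrm{tr}P\rangle$ grows by at most $1$ per round. Cut the rounds into consecutive windows $(s,t]$, closing a window as soon as this quantity has grown by $\sqrt K$. Let $W$ be the number of complete windows. Then

$$\langle\mathrm{tr}P(T)\rangle\le(W+1)(\sqrt K+1).\tag{18}$$

For a complete window put $F_e=P_e(t)-P_e(s)$, $m=\langle\mathrm{tr}F\rangle\in[\sqrt K,\sqrt K+1]$ and $\beta=b_{s+1}+\dots+b_t$. By (3),

$$R_e(t)+F_e=R_e(s)+Z(\mathcal AF)_eZ^{\mathrm H}.\tag{19}$$

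By (18), it suffices to prove that $\beta\ge c\sqrt K\ln K$ for at least half of the complete windows.

*Step 2: Entropy.* For a family $A_e\succeq0$ with mass $a=\langle\mathrm{tr}A\rangle$, define $H(A)=-\langle\mathrm{tr}A\ln A\rangle+a\ln a$. Apply (F1) to the normalized block diagonal matrices formed from such families. This shows that $H$ is superadditive. For families $A,A'$ of masses $1$ and $m$, it also gives

$$H(A+A')\le H(A)+H(A')+1+\ln(m+1).$$

Use the upper bound on the left side of (19) and superadditivity on the right side. Then

$$\chi:=H(\mathcal AF)-H(F)\le H(R(t))-H(R(s))+1+\ln(m+1).\tag{20}$$

Let $\mathbb E_\prec$ denote the average over pairs $e'\prec e$. We have $\chi=\mathbb E_\prec\,\mathrm{tr}F_{e'}\big(\ln F_{e'}-\ln(\mathcal AF)_e\big)$. The last inequality in (F1) therefore gives $\chi\ge0$ and

$$\mathbb E_\prec\|F_{e'}-(\mathcal AF)_e\|_1\le\sqrt{2m\chi}.$$

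Each $R_e(0)$ is a rank-one projection, so $H(R(0))=0$. Also $H(R(t))\le\ln K$ for all $t$. Summing (20) over the windows shows that the average of $\chi$ is at most $C\ln K$. Hence at least half of the windows have $\chi\le C\ln K$. Fix one of them. By (19),

$$\mathbb E_\prec\|F_e-ZF_{e'}Z^{\mathrm H}\|_1\le\kappa:=2+\sqrt{2m\chi}=O(\sqrt{m\ln K}).\tag{21}$$

*Step 3: Most links carry nearly the same matrix.* Put $a_e=F_e^{1/2}$. By (F2) and (21), $\mathbb E_\prec\|a_e-Za_{e'}Z^{\mathrm H}\|_F^2\le\kappa$.

Two edges with the same head have a common successor, and two edges with the same tail have a common predecessor. Choosing that edge uniformly shows that, in both cases, the mean squared distance between the two values of $a$ is at most $4\kappa$. Let $a^{\rm h}$ and $a^{\rm t}$ be the averages of $a$ over edges with a given head and a given tail, respectively. In the norm $\|a\|^2=\langle\|a_e\|_F^2\rangle$,

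$$\|a-a^{\rm h}\|^2\le2\kappa,\qquad\|a-a^{\rm t}\|^2\le2\kappa,\qquad\|a^{\rm h}-a^{\rm t}\|^2\le8\kappa.$$

Let $\bar a=\langle a\rangle$. By Definition 2, a centered function of the head and a centered function of the tail have correlation at most $\rho$. Hence $(1-\rho)\|a^{\rm h}-\bar a\|^2\le8\kappa$, and so $\|a-\bar a\|^2\le C\kappa$.

Now $\|a_e^2-\bar a^2\|_1\le\|a_e-\bar a\|_F(\|a_e\|_F+\|\bar a\|_F)$ and $\|\bar a\|_F^2\le\|a\|^2=m$. With $\bar F=\langle F\rangle$, the Cauchy–Schwarz and triangle inequalities give

$$\langle\|F_e-\bar F\|_1\rangle\le2\langle\|F_e-\bar a^2\|_1\rangle\le C\sqrt{\kappa m}=o(m)\qquad(K\to\infty).\tag{22}$$

*Step 4: This matrix has bounded norm.* We may assume $\beta\le K$, since otherwise the claim of Step 1 holds. By (4) and (5), the diagonal entries of $\bar F$ are at most $\beta\ln4/K\le\ln4$.

For $Y\succeq0$, (F4) and the Schur product theorem give

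$$\sum_{l=0}^{K-1}Z^lYZ^{-l}=Y\odot\Gamma\preceq C_1K\,(Y\odot\mathbf I).\tag{23}$$

Averaging (19) over edges gives $\bar F\preceq\langle R(s)\rangle+Z\bar FZ^{\mathrm H}$. Iterating and using (23), we get $\bar F\preceq C_1\mathbf I+Z^j\bar FZ^{-j}$ for $0\le j<K$. Average over $j$ and use (23) again. This yields $\bar F\preceq C_2\mathbf I$ with $C_2=C_1(1+\ln4)$.

*Step 5: Counting bits.* By (22), $\langle\mathrm{tr}R(t)\rangle=1$ and Markov's inequality, some edge has $\|F_e-\bar F\|_1\le m/2$ and $\mathrm{tr}R_e(t)\le2$. By (F3) and Step 4, the eigenvalues $\nu_l$ of $F_e$ satisfy $\sum_l\min\{\nu_l,C_2\}\ge m/2$. Apply (6) with $\epsilon=1/m$ and use the concavity of the logarithm:

$$\beta\ln4\ge\sum_l\ln(1+m\nu_l)-m\,\mathrm{tr}R_e(t)\ge\frac m{2C_2}\ln(1+C_2m)-2m.$$

For large $K$, this is at least $c\sqrt K\ln K$. ∎

### D. Proof of Theorem 1

Put $\theta_k=\arccos(\lambda_k/\rho)$. These points are at least $\gamma/K$ apart, and so are their translates by any common angle. By (8) and (9), for every $\alpha$,

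$$\frac1K\sum_k\tau(\theta_k+\alpha)\le\Lambda:=\min\Big\{T,\ C\Big(\frac B{\log2K}+\sqrt K\Big)\Big\}.$$

Let $\eta=c_0/(\Lambda+K)$, with $c_0$ small in terms of $\gamma$. Put $z_k=(1-\eta)\exp(\mathrm i\theta_k)$, and let $\nu_k$ be the Poisson measure of $z_k$ on the circle.

The function $\langle P(T)\rangle(z,z)$ is a sum of squared moduli of polynomials, hence subharmonic. Bounding it by its Poisson integral gives $\sum_k\langle P(T)\rangle(z_k,z_k)\le K\Lambda$. By (7), the nonnegative numbers $1-\|\Psi(z_k)\|^2$ have average at most $2\eta\Lambda\le1/4$. So $\|\Psi(z_k)\|^2\ge1/2$ for at least $K/2$ indices.

Since $\cos2\theta_k<0$, we have $|1-z_k^2|\ge1$ and $|\omega(z_k)|\ge0.9$. For those indices, therefore,

$$\|\omega(z_k)\Psi(z_k)\|\ge1/2.\tag{24}$$

On the circle, $\|\Psi\|=1$ and $|\omega|\le3$.

We next use the classical two-constants argument. Write $h^\circ\omega\Psi=G+r$, where $r=\Pi_-(h^\circ\omega\Psi)$ and $G$ lies in the Hardy space $H^2$. Put $\epsilon_k^2=\int\|r\|^2d\nu_k$.

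The two arcs of length $\gamma/K$ adjacent to $\theta_k$ each have $\nu_k$-measure at least $1/4$, because $c_0$ is small. On one of them $h^\circ=0$ and $G=-r$. On the other $h^\circ=1$ and $G-\omega\Psi=-r$. On the whole circle, both $G$ and $G-\omega\Psi$ have norm at most $3+\|r\|$.

Every $f\in H^2$ satisfies $\ln\|f(z_k)\|\le\int\ln\|f\|\,d\nu_k$. Split this integral into a part of the relevant arc with measure exactly $1/4$ and its complement. Jensen's inequality on each part gives

$$\|G(z_k)\|,\ \|(G-\omega\Psi)(z_k)\|\le(2\epsilon_k)^{1/4}(3+2\epsilon_k)^{3/4}.$$

Thus (24) forces $\epsilon_k\ge c$.

The density of $\nu_k$ is at most $C\eta/(\eta^2+|\theta-\theta_k|^2)$, with distance taken on the circle. The $\theta_k$ are at least $\eta$ apart, so these densities sum to at most $C/\eta$. Proposition 2 now gives

$$\mathrm{MSD}_{\rm tree}\ge\|r\|_{L^2}^2\ge c\,\eta\sum_k\epsilon_k^2\ge\frac{cK}{\Lambda+K}\ge c\min\Big\{1,\frac KT+\frac{K\log2K}B\Big\}.$$

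To return to $\mathcal G$, choose a polynomial $\tilde h$ with $\|h-\tilde h\|_{L^2(\mu)}\le\epsilon$. For large girth, weak convergence gives $\|h-\tilde h\|_{L^2(\mu_{\mathcal G})}\le2\epsilon$. If the girth also exceeds $2\max\{T,\deg\tilde h\}+1$, the error relative to $\tilde h(\mathbf S)\mathbf x$ is the same on $\mathcal G$ and on the tree. Hence $\sqrt{\mathrm{MSD}}\ge\sqrt{\mathrm{MSD}_{\rm tree}}-3\epsilon$. The tree bound is at least $c\min\{1,K/T\}$, so $\epsilon$ and $g_0$ can be chosen in terms of $h$ and $T$ alone. ∎

### E. Proof of Lemma 2

Let $\Theta=\{\pm\arccos\lambda_k\}$, and let $\ell(\theta)$ be the circular distance to $\Theta$. Define

$$g(\theta)=(2h(\cos\theta)-1)\sin\big(\pi\min\{K\ell(\theta)/\gamma,\,1/2\}\big).$$

This function is even and satisfies $\min\{1,K\ell\}\le|g|\le1$. The Lipschitz constants of $g$ and $g'$ are at most $CK$ and $CK^2$.

Let $A$ be a large integer. Convolution with a Jackson kernel [18] gives an even trigonometric polynomial $g_1$ of degree at most $AK$, with $|g_1-g|\le C/A$ and $|g_1'-g'|\le CK/A$.

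Take the Fejér kernel of order $n=\lceil10K/\gamma\rceil$, normalized to equal $1$ at the origin. It is at most $(\pi/(n\theta))^2$ for $|\theta|\le\pi$. Its translates by $\Theta$ sum to at most $3$, and their interpolation matrix on $\Theta$ has off-diagonal row sums below $1/2$. So a unique combination $g_2$ of these translates agrees with $g_1$ on $\Theta$. It is even by uniqueness, and $|g_2|\le C/A$ because $g=0$ on $\Theta$. Bernstein's inequality gives $|g_2'|\le CK/A$.

The function $g_1-g_2-g$ vanishes on $\Theta$, so it is bounded by $(C/A)\min\{1,K\ell\}$. For a large constant $A$, this is at most $|g|/2$. Set $p(\cos\theta)=(g_1-g_2)/3$ and use $\ell(\theta)\ge d(\cos\theta)$. ∎

### F. Proof of Proposition 3

*Approximation.* We have $1-\Phi_1=-\mathrm ip(1+\mathrm ip)$ and $1-\Phi_2=1+\mathrm ip$. Where $p\ne0$,

$$\Im\sum_{t\ge1}\frac{\Phi_1^t-\Phi_2^t}t=\arg(1-\Phi_2)-\arg(1-\Phi_1)=\frac\pi2\,\mathrm{sgn}\,p .$$

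So (11) is a partial sum of a series for $h$. The tail of the $\Phi_2$ series is at most $1/L$. By Abel summation, the tail of the $\Phi_1$ series is at most $2/(L|p|)$. Where $|p|<1/L$, the bound $|\Im\Phi_1^t|\le t|1-\Phi_1|$ shows that $h_L$ is bounded. Lemma 2 now gives the first part of (13), and integration gives the second.

*Noise.* Consider one branch, and write $\Phi$ for $\Phi(\mathbf S)$. By (12), $\mathbf q_{j,t}=\mathbf u_{j,t}+\mathbf n_{j,t}-\mathbf n_{j,t-1}$. Hence

$$\mathbf u_{j,t}=\mathsf T_j(\mathbf S)\mathbf w_t+\sum_{l<j}a_l\,\mathbf S\,\mathsf U_{j-1-l}(\mathbf S)(\mathbf n_{l,t}-\mathbf n_{l,t-1}),\tag{25}$$

where $a_0=1$ and $a_l=2$ for $l\ge1$. Each matrix in the sum has norm at most $2D$, and $|c_j|\le2$ because $|\Phi|\le1$. Therefore

$$\mathbf w_{t+1}=\Phi\mathbf w_t+\boldsymbol\xi_t-\boldsymbol\xi_{t-1},$$

where $\boldsymbol\xi_t$ is a sum of the $D$ vectors $\mathbf n_{l,t}$, each multiplied by a fixed matrix of norm at most $4D^2$. The $\boldsymbol\xi_t$ are uncorrelated, with covariance at most $16D^5\sigma^2\mathbf I=\mathbf I/L$.

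The state error is

$$\tilde{\mathbf w}_t=\mathbf w_t-\Phi^t\mathbf x=\boldsymbol\xi_{t-1}+\sum_{r\le t-2}\Phi^{t-2-r}(\Phi-\mathbf I)\boldsymbol\xi_r .$$

By (10), its covariance is at most $(1+5/3)\mathbf I/L$. In $\sum_{t\le L}\tilde{\mathbf w}_t/t$, Abel summation bounds the norm of the coefficient of $\boldsymbol\xi_r$ by $3/(r+1)$. This sum therefore has covariance at most $15\,\mathbf I/L$. The two branches contribute at most $30/(\pi^2L)\le4/L$ at each node.

*Bits.* For $t\ge1$, the quantizer input is $\mathbf u_{j,t}-\mathbf u_{j,t-1}-2\mathbf n_{j,t-1}+\mathbf n_{j,t-2}$. Its signal part is $\mathsf T_j(\mathbf S)\Phi^{t-1}(\Phi-\mathbf I)\mathbf x$. By (10), this has variance at most

$$\tfrac53\max_{0\le y\le1}y^{t-1}(1-y)\le\frac5{3t}$$

at each node. By (25), the noise part has variance at most $C/L$. For $t=0$, the input has variance at most $C$.

Each round carries four real components. By Hadamard's inequality, a round in block $t$ has word length at most $2\log(1+CD^5L/(t+1))$. Since $\sum_{t=1}^L\ln(L/t)\le L$, the $LD$ rounds use at most $CLD\log2D$ bits. Finally, $D\le CK$. ∎

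### G. Proof of Theorem 2

The lower bounds follow from Theorem 1, using $B\le bT$ for (14).

For the upper bound in (1), take the largest $L$ for which the costs in Proposition 3 fit within $T$ and $B$. If $L=0$, output zero, which gives $\mathrm{MSD}\le1$. Otherwise

$$\mathrm{MSD}\le\int|h-h_L|^2d\mu_{\mathcal G}+\frac4L.$$

By (13), weak convergence and the bounded density of $\mu$, this is at most $C/L$ for large girth. Only finitely many values of $L$ occur for a given $T$.

For (14), send each real component $u$ by successive refinement, as $u+n_1$, $-n_1+n_2$, and so on. Let each stage have signal-to-noise ratio at most $2^b$, and hence word length at most $b$. The receiver adds the stages and is left with $u$ plus the last noise sample only. A component of word length $\beta$ takes at most $1+2\beta/b$ rounds. Realization (12) then takes at most $CLK(1+\log(2K)/b)$ rounds, and we choose $L$ as before. ∎

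### H. Proof of Proposition 4

Assume $\mathrm{MSD}\le1$, and put $I=[-0.6,0.6]$. The MSD is the sum of the approximation error and the noise power. We first bound the Taylor coefficients of the response.

For (15), let $H_t(\lambda)=\sum_{s\ge t}\phi_s\lambda^{s-t}$, and let $\alpha_{i,t}=[\mathbf D_{t-1}]_{ii}$. For girth above $2T+1$, the noise power is

$$\sum_{t=1}^T\frac{\sigma_{t-1}^2}N\sum_iG_{i,t},\qquad G_{i,t}=\int H_t(\lambda)^2(\lambda-\alpha_{i,t})^2d\mu .$$

The word length constraint gives $4^b\sigma_{t-1}^2\ge\int\lambda^{2t-2}d\mu\ge c\,(0.7)^{2t}$, since $\rho>0.7$.

On a subset of $I$ of length at least $0.7$, both $|\lambda-\alpha_{i,t}|$ and $|\lambda-\alpha_{i,t+1}|$ are at least $1/8$. Integrating the square of $\phi_t=H_t-\lambda H_{t+1}$ over this set gives $\phi_t^2\le C(G_{i,t}+G_{i,t+1})$, where $G_{i,T+1}=0$. Averaging over $i$ yields $|\phi_t|\le C\,2^b(0.7)^{-t}$ for $t\ge1$.

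For (16), the steady-state signal of branch $k$ has variance at least $|\varphi_k|^2/4$ at every node, so $4^b\sigma_k^2\ge|\varphi_k|^2/4$. The noise power of that branch is at least

$$\sigma_k^2\,\|\psi_k\mathbf S-\mathbf D^{(k)}\|_F^2/N\ge\sigma_k^2|\psi_k|^2/6.$$

Hence $\sum_k|\varphi_k\psi_k|^2\le24\cdot4^b$. For $t\ge1$, the Taylor coefficient $\sum_k\varphi_k\psi_k^t$ therefore has modulus at most $\sqrt{24M}\,2^b$.

In both cases, with $M=1$ for (15), the response is within $C\sqrt M\,2^b(6/7)^n$ of a polynomial of degree $n$, uniformly on $I$.

Such polynomials cannot approximate $h$ well. Put $\lambda=0.6\cos\theta$, so that $d\mu\ge c\sin^2\theta\,d\theta$ on $I$, and let $\theta_c$ correspond to the cut-off. Integration by parts shows that the coefficient of $\mathsf U_{k-1}(\cos\theta)$ in $h$ is a fixed multiple of

$$\pm\frac{\sin\theta_c\cos k\theta_c}k+O(k^{-2}).$$

Since $|\cos\theta_c|\le5/6$, we have $\cos^2k\theta_c+\cos^2(k+1)\theta_c\ge c$. Every polynomial of degree $n$ therefore has squared error at least $c/n$ in $L^2(\mu|_I)$. The same holds for $\mu_{\mathcal G}$ at large girth, because this finite least squares problem converges. Taking $n=\lceil C(b+\log M)\rceil$ makes the truncation error negligible and proves both bounds. ∎

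## References

[1] X. X. Zheng, W. Liu, X. Lou, S. Vlaski, and T. Y. Al-Naffouri, "Quantitative error feedback for quantization noise reduction of filtering over graphs," arXiv:2506.01404, 2025.

[2] I. C. M. Nobre and P. Frossard, "Optimized quantization in distributed graph signal filtering," arXiv:1909.12725, 2019.

[3] L. Ben Saad, B. Beferull-Lozano, and E. Isufi, "Quantization analysis and robust design for distributed graph filters," arXiv:2004.06692, 2020.

[4] C. T. Mullis and R. A. Roberts, "Roundoff noise in digital filters: Frequency transformations and invariants," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 24, 1976.

[5] P. P. Vaidyanathan, "On error-spectrum shaping in state-space digital filters," *IEEE Trans. Circuits Syst.*, vol. 32, 1985.

[6] P. Frasca, R. Carli, F. Fagnani, and S. Zampieri, "Average consensus on networks with quantized communication," *Int. J. Robust Nonlinear Control*, vol. 19, 2009.

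[7] A. Koloskova, S. U. Stich, and M. Jaggi, "Decentralized stochastic optimization and gossip algorithms with compressed communication," in *Proc. ICML*, 2019.

[8] S. Yang, W. Yang, W. Jiang, Y. Wan, and L. Zhang, "Optimal regret for communication-efficient decentralized online learning," arXiv:2610.38334, 2026.

[9] Y. Yang, P. Grover, and S. Kar, "Rate distortion for lossy in-network linear function computation and consensus: Distortion accumulation and sequential reverse water-filling," arXiv:1601.06224, 2016.

[10] I. Benjamini, H. Duminil-Copin, G. Kozma, and A. Yadin, "Disorder, entropy and harmonic functions," *Ann. Probab.*, vol. 43, 2015.

[11] A. Lubotzky, R. Phillips, and P. Sarnak, "Ramanujan graphs," *Combinatorica*, vol. 8, 1988.

[12] B. D. McKay, "The expected eigenvalue distribution of a large regular graph," *Linear Algebra Appl.*, vol. 40, 1981.

[13] R. M. Gray and T. G. Stockham, "Dithered quantizers," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

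[14] J. Watrous, *The Theory of Quantum Information*. Cambridge Univ. Press, 2018.

[15] R. T. Powers and E. Størmer, "Free states of the canonical anticommutation relations," *Commun. Math. Phys.*, vol. 16, 1970.

[16] R. Bhatia, *Matrix Analysis*. Springer, 1997.

[17] H. L. Montgomery, "The analytic principle of the large sieve," *Bull. Amer. Math. Soc.*, vol. 84, 1978.

[18] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*. Springer, 1993.
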